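\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\title{A Tighter Upper Bound on the Distillable Randomness of Bipartite Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties who share many copies of a quantum state can turn them into common random bits by local operations and two-way classical communication. Lami, Regula, Wang, and Wilde bounded the net rate of this conversion by a measure $\Gamma$, defined through a non-convex optimization. We introduce a single-letter measure $\Xi$ and prove, for every finite-dimensional state, that it is an exponential strong converse bound and never exceeds the regularization of $\Gamma$. The improvement is strict for every isotropic state $(1-p)\Phi+pI/d^2$ with $d\geq2$ and $0<p<1$. For these states we give a closed-form bound and show that, at fixed $p$, the improvement persists as $d\to\infty$. Along a sequence of tensor powers of antisymmetric states, $\Gamma$ diverges while $\Xi$ tends to zero. Finally, $\Xi$ is an infimum of bounds given by semi-definite programs, and one such program, of size polynomial in the dimension and $1/\delta$, already gives a bound of at most $\Gamma+\delta$.
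\end{abstract}

\section{Introduction}

One way to quantify the classical correlations in a state $\rho_{AB}$ is to count the shared random bits that can be extracted from it, less the bits communicated along the way. Devetak and Winter expressed the optimal rate under one-way communication as a regularized Holevo information~\cite{DW04}. We study the rate $R_{\leftrightarrow}(\rho)$ under general local operations and classical communication (LOCC), together with its strong converse counterpart $\widetilde R_{\leftrightarrow}(\rho)$.

Lami, Regula, Wang, and Wilde proved that $\widetilde R_{\leftrightarrow}(\rho)\leq\Gamma(\rho)$ for a relative-entropy measure $\Gamma$, and they asked for tighter bounds, in particular for isotropic states~\cite{LRWW}. Applied to blocks of copies, their theorem gives the regularized bound $\Gamma^\infty$. Since $\Gamma$ involves a bilinear constraint, they evaluated semi-definite restrictions of it, which can only be larger. Nuradha and Wilde added a second-order analysis~\cite{NW}. More recently, Wilde obtained new converses for one-way protocols and showed that two rounds outperform one for every nontrivial qubit isotropic state; that work does not claim an improved two-way converse~\cite{W26}. To our knowledge, $\Gamma^\infty$ has remained the best general upper bound.

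Here we construct a single-letter measure $\Xi$ such that, for every finite-dimensional state,
\begin{equation}
R_{\leftrightarrow}(\rho)\leq\widetilde R_{\leftrightarrow}(\rho)\leq\Xi(\rho)\leq\Gamma^\infty(\rho)\leq\Gamma(\rho),
\label{eq:main}
\end{equation}
with exponentially small fidelity at all rates above $\Xi(\rho)$ (Theorems~\ref{thm:finite} and~\ref{thm:main}). The gain takes three forms.
\begin{enumerate}
\item The inequality $\Xi\leq\Gamma^\infty$ is strict for all isotropic states with noise parameter $0<p<1$, in every dimension (Theorem~\ref{thm:iso}). For qubits at $p=1/2$, the upper bound drops from $0.406$ to $0.321$, and we show that $0.219$ is achievable.
\item The gain can be arbitrarily large: there are states of growing dimension with $\Gamma^\infty\to\infty$ and $\Xi\to0$ (Theorem~\ref{thm:werner}).
\item A semi-definite program of size polynomial in the dimension and $1/\delta$ gives a valid bound of at most $\Gamma+\delta$ (Theorem~\ref{thm:sdp}), so the bilinear optimization can be avoided.
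\end{enumerate}
We do not determine $R_\leftrightarrow$ exactly for isotropic states.

Our method is to evaluate a protocol on complex matrices and apply the maximum principle. The closest precedents concern entanglement distillation under operations that preserve positivity of the partial transpose (PPT). Lami derived converses for that task from analytic matrix families and the three-line theorem~\cite{L26}. Barber and Pirandola refined them for noisy Bell pairs by combining an entropic estimate with a complex partial-transpose estimate~\cite{BP26}, and our strictness proof follows the same pattern. Earlier, Synak, Horodecki, and Horodecki used PPT constraints to bound the related localisable information~\cite{SHH}. Randomness distillation has a mixed target state and charges for communication, so its fidelity is not a linear test. We use instead that the logarithm of this fidelity has a plurisubharmonic extension. Two further ingredients give the comparison with $\Gamma^\infty$: an analytic family that replaces the variable product operator in $\Gamma$ by a fixed one, and a multiplicativity property that removes the regularization.

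Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:measures} introduces $\Xi$ and its properties. Section~\ref{sec:task} recalls the task, and Section~\ref{sec:bounds} proves~\eqref{eq:main}. Sections~\ref{sec:sdp} and~\ref{sec:examples} treat semi-definite programs and examples, and Section~\ref{sec:conclusion} lists open questions. The longer proofs are in the appendices.

\section{Notation}
\label{sec:notation}

All systems are finite dimensional, $d_{AB}\coloneqq d_Ad_B$, and $\log$ has base two. We write $h$ for the binary entropy, $H$ for the von Neumann entropy, $D$ for the relative entropy, and $T_B$ for the partial transpose. An operator $W$ is PPT if $W\geq0$ and $T_B(W)\geq0$.

For $S,\kappa\geq0$, write $S\preceq\kappa$ if some Hermitian $V$ satisfies
\begin{equation}
T_B(V\pm S)\geq0,\qquad\kappa\pm V\geq0.
\end{equation}
In this notation, the measure of~\cite{LRWW} and its regularization are
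\begin{equation}
\Gamma(\rho)=\inf\{D(\rho\Vert\sigma):\sigma\preceq\kappa,\ \kappa\text{ a product state}\},\qquad
\Gamma^\infty(\rho)=\lim_{n\to\infty}\tfrac1n\Gamma(\rho^{\otimes n}).
\end{equation}
We use four facts, the first two of which come from the proofs of subadditivity and data processing in~\cite{LRWW}.
\begin{enumerate}
\item[(O1)] The relation $\preceq$ is preserved by tensor products, because $P\pm Q\geq0$ and $P'\pm Q'\geq0$ imply $P\otimes P'\pm Q\otimes Q'\geq0$. In particular, $\Gamma^\infty$ exists and is at most $\Gamma$.
\item[(O2)] It is preserved by products of local completely positive maps, because conjugating such a map by the transpose keeps it completely positive.
\item[(O3)] If $S\preceq\kappa$ and $W$ is PPT, then $\Tr[WS]\leq\Tr[WV]\leq\Tr[W\kappa]$.
\item[(O4)] If $T_B(\kappa\pm S)\geq0$, then $S\preceq\kappa$, with $V=\kappa$.
\end{enumerate}

Write $X\lhd(S,S')$ if $\left(\begin{smallmatrix}S&X\\X^\dag&S'\end{smallmatrix}\right)\geq0$, or equivalently, if $X=S^{1/2}CS'^{1/2}$ for a contraction $C$. This relation is also preserved by tensor products, and it implies
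\begin{equation}
\Vert X\Vert_1^2\leq\Tr[S]\Tr[S'],\qquad|\Tr[WX]|^2\leq\Tr[WS]\Tr[WS']\quad(W\geq0).
\label{eq:cs}
\end{equation}

The mean of a function $g$ over the unit circle is $\langle g\rangle$. An upper semicontinuous function of a complex matrix is \emph{plurisubharmonic} if its composition with every holomorphic map of one variable is subharmonic or identically $-\infty$. We use the maximum principle for subharmonic functions that are bounded above, in which finitely many boundary points may be disregarded~\cite{Ran}.

\section{Classical Correlation Measures}
\label{sec:measures}

Fix a positive definite product state $\omega=\omega_A\otimes\omega_B$. For an arbitrary complex matrix $X$ on $AB$, define the norm
\begin{equation}
\Vert X\Vert_\omega\coloneqq\inf\{t:X\lhd(S,S'),\ S\preceq t\omega,\ S'\preceq t\omega\}.
\end{equation}
By~\eqref{eq:cs}, (O3), and (O4),
\begin{equation}
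\Vert X\Vert_1\leq\Vert X\Vert_\omega\leq\Vert\omega^{-1/2}X\omega^{-1/2}\Vert_\infty.
\label{eq:normbounds}
\end{equation}
We work with the four norms
\begin{equation}
\nu_1(X)\coloneqq\Vert X\Vert_1,\quad\nu_2(X)\coloneqq\Vert T_B(X)\Vert_1,\quad
\nu_3(X)\coloneqq\Vert X\Vert_\omega,\quad\nu_4(X)\coloneqq\Vert T_B(X)\Vert_{T_B(\omega)}.
\end{equation}
For $R\in\mathbb R$, set
\begin{align}
\phi_R&\coloneqq\min\{\nu_1,\ \nu_2,\ 2^{-R}\nu_3,\ 2^{-R}\nu_4\},\\
U_R(X)&\coloneqq\inf\{\langle\log\phi_R(P)\rangle:P\text{ a matrix polynomial in one variable},\ P(0)=X\}.
\label{eq:U}
\end{align}
The measures that we propose are
\begin{equation}
\Xi_\omega(\rho)\coloneqq\inf\{R:U_R(\rho)<0\},\qquad\Xi(\rho)\coloneqq\inf_\omega\Xi_\omega(\rho).
\end{equation}
Every matrix in these definitions acts on a single copy of $AB$.

We also need an interpolation norm. A \emph{strip family} is a bounded continuous matrix function on $0\leq\re z\leq1$ that is holomorphic in the interior. For $0<\theta<1$, let $\Vert Y\Vert_{\omega,\theta}$ be the infimum of all $c$ for which some strip family satisfies $X(\theta)=Y$, $\nu_1(X(it))\leq c$, and $\nu_3(X(1+it))\leq c$ for all real $t$.

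\subsection{Properties of the Measures}

\begin{proposition}[Envelope]
\label{prop:env}
The function $U_R$ is plurisubharmonic, $U_R\leq\log\phi_R$, and $U_R(cX)=U_R(X)+\log|c|$. For a state $\rho$, we have $0\leq\Xi_\omega(\rho)<\infty$. Moreover, $U_R(\rho)=0$ for $R\leq\Xi_\omega(\rho)$, and $U_R(\rho)<0$ otherwise.
\end{proposition}

\begin{proof}
Poletsky's theorem~\cite{Pol} states that, for an upper semicontinuous function on $\mathbb C^N$, the infimum of its boundary means over analytic discs with a given center is its largest plurisubharmonic minorant. Polynomial discs suffice, by uniform approximation and upper semicontinuity. Homogeneity follows from~\eqref{eq:U}.

Next, $U_R(\rho)\leq\log\phi_R(\rho)\leq0$, and the middle term is negative for large $R$. For $R\leq0$, we have $\phi_R(X)\geq|\Tr X|$, so $U_R(\rho)=0$. Finally, $U_R-\delta\leq U_{R+\delta}\leq U_R$ for $\delta\geq0$, so $U_R(\rho)$ is continuous and non-increasing in $R$.
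\end{proof}

\begin{proposition}[Strip Bound]
\label{prop:strip}
Let $X$ be a strip family with $X(\theta)=\rho$, where $0<\theta<1$. Suppose that $\min\{\nu_1,\nu_2\}(X)\leq c$ on $\re z=0$ and $\min\{\nu_3,\nu_4\}(X)\leq c$ on $\re z=1$. Then $\Xi_\omega(\rho)\leq\theta^{-1}\log c$. In particular, $\Xi_\omega(\rho)\leq\theta^{-1}\log\Vert\rho\Vert_{\omega,\theta}$.
\end{proposition}

\begin{proof}
The maximum principle gives $U_R(X(z))\leq\log c-R\re z$. Set $z=\theta$.
\end{proof}

\begin{proposition}[Multiplicativity]
\label{prop:mult}
For every matrix $X$, every $n$, and $0<\theta<1$, we have $\Vert X^{\otimes n}\Vert_{\omega^{\otimes n},\theta}=\Vert X\Vert_{\omega,\theta}^n$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:mult}.
\end{proof}

\begin{proposition}[Comparison with $\Gamma$]
\label{prop:compare}
Let $\rho$ be a state, $0<\delta\leq1/2$, and $\Delta\coloneqq\max\{\ln(2d_{AB}^2/\delta^2),\Vert\ln\omega\Vert_\infty\}$. There is an absolute constant $C$ such that, for $0<\theta\leq1/(2\Delta)$,
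\begin{equation}
\tfrac1\theta\log\Vert\rho\Vert_{\omega,\theta}\leq\Gamma(\rho)+D(\rho_A\otimes\rho_B\Vert\omega)+C\big(\delta+\Delta^2\sqrt\theta\big).
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

To prove strict improvements, we need a lower bound on $\Gamma$ that is valid for the full bilinear optimization.

\begin{proposition}[Lower Bound on $\Gamma$]
\label{prop:barrier}
For every state $\rho$ and every PPT state $W$,
\begin{equation}
\Gamma(\rho)\geq I(A;B)_\rho-D(\rho\Vert W).
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:barrier}.
\end{proof}

\section{Distillable Randomness of a Bipartite State}
\label{sec:task}

We follow the definitions of~\cite{LRWW}. Alice and Bob apply local channels and exchange finitely many classical messages $L_1,\ldots,L_k$. They end with registers of dimension $K$. The \emph{fidelity} $F$ of the protocol is the squared fidelity of their final state with $K^{-1}\sum_m|mm\rangle\!\langle mm|$. Its \emph{net yield} is $\log K-\log|\mathcal T|$, where $\mathcal T$ is the set of transcripts and $|\mathcal T|=\prod_id_{L_i}$.

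Let $R_\leftrightarrow^\varepsilon(\rho)$ be the supremum of the net yield over protocols with $F\geq1-\varepsilon$, with no limit on $k$. Then
\begin{equation}
R_\leftrightarrow(\rho)\coloneqq\inf_{\varepsilon\in(0,1)}\liminf_{n\to\infty}\tfrac1nR^\varepsilon_\leftrightarrow(\rho^{\otimes n}),\qquad
\widetilde R_\leftrightarrow(\rho)\coloneqq\sup_{\varepsilon\in(0,1)}\limsup_{n\to\infty}\tfrac1nR^\varepsilon_\leftrightarrow(\rho^{\otimes n}).
\end{equation}

Measuring the final registers in the computational basis cannot decrease $F$. For a fixed transcript $\tau$, the operations of each party compose to a local completely positive map. The outcome $(\tau,m,m')$ therefore has an effect $A_{\tau,m}\otimes B_{\tau,m'}$ with positive semi-definite factors, and
\begin{equation}
\sum_{\tau,m,m'}A_{\tau,m}\otimes B_{\tau,m'}=I.
\label{eq:povm}
\end{equation}

\section{Upper Bounds on the Distillable Randomness}
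\label{sec:bounds}

\begin{theorem}
\label{thm:finite}
Fix a positive definite product state $\omega$. For every $n$, every LOCC protocol on $\rho^{\otimes n}$ with net yield at least $nR$ has fidelity
\begin{equation}
F\leq2^{nU_R(\rho)}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\Lambda_m\coloneqq\sum_\tau A_{\tau,m}\otimes B_{\tau,m}$. For any complex matrix $X$ on $AB$, define
\begin{equation}
\mathcal F(X)\coloneqq\frac1K\Big(\sum_m\big|\Tr[\Lambda_mX^{\otimes n}]\big|^{1/2}\Big)^2.
\end{equation}
Then $F\leq\mathcal F(\rho)$. Each trace is a polynomial in $X$, so the logarithm of its modulus is plurisubharmonic. Since $(u_m)_m\mapsto\log\sum_m2^{u_m}$ is convex and increasing, $\log\mathcal F$ is plurisubharmonic as well. We claim that $\mathcal F\leq\phi_R^n$.

The operators $\Lambda_m$ are part of a POVM, so the Cauchy--Schwarz inequality gives
\begin{equation}
\mathcal F(X)\leq\sum_m\big|\Tr[\Lambda_mX^{\otimes n}]\big|\leq\nu_1(X)^n.
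\end{equation}
Next, let $a_{\tau,m}\coloneqq\Tr[A_{\tau,m}\omega_A^{\otimes n}]$ and $b_{\tau,m}\coloneqq\Tr[B_{\tau,m}\omega_B^{\otimes n}]$. Subadditivity of the square root, two more applications of Cauchy--Schwarz, and~\eqref{eq:povm} give
\begin{equation}
\sum_m\sqrt{\Tr[\Lambda_m\omega^{\otimes n}]}\leq\sum_{\tau,m}\sqrt{a_{\tau,m}b_{\tau,m}}
\leq\sum_\tau\Big(\sum_{m,m'}a_{\tau,m}b_{\tau,m'}\Big)^{1/2}\leq\sqrt{|\mathcal T|}.
\end{equation}
Suppose that $X\lhd(S,S')$ with $S,S'\preceq t\omega$. Each $\Lambda_m$ is PPT, so~\eqref{eq:cs}, (O1), and (O3) imply $|\Tr[\Lambda_mX^{\otimes n}]|\leq t^n\Tr[\Lambda_m\omega^{\otimes n}]$. Hence
\begin{equation}
\mathcal F(X)\leq\nu_3(X)^n\,|\mathcal T|/K\leq\big(2^{-R}\nu_3(X)\big)^n.
\end{equation}
Transposing all the $B_{\tau,m}$ preserves their positivity and~\eqref{eq:povm}. If we also replace $X$ by $T_B(X)$, the value of $\mathcal F$ is unchanged. The same estimates, with reference state $T_B(\omega)$, thus give the bounds involving $\nu_2$ and $\nu_4$. This proves the claim.

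For every polynomial $P$ with $P(0)=\rho$, we now have $\log\mathcal F(\rho)\leq\langle\log\mathcal F(P)\rangle\leq n\langle\log\phi_R(P)\rangle$. Take the infimum over $P$.
\end{proof}

\begin{theorem}
\label{thm:main}
Every finite-dimensional bipartite state satisfies
\begin{equation}
\widetilde R_\leftrightarrow(\rho)\leq\Xi(\rho)\leq\Gamma^\infty(\rho).
\end{equation}
For each $R>\Xi(\rho)$, there is $c>0$ such that, for all $n$, every protocol on $\rho^{\otimes n}$ with net yield at least $nR$ has $F\leq2^{-cn}$.
\end{theorem}

\begin{proof}
If $R>\Xi(\rho)$, then $U_R(\rho)<0$ for some $\omega$. Theorem~\ref{thm:finite} gives the exponential decay, and hence the first inequality. For the second, Propositions~\ref{prop:strip} and~\ref{prop:mult} give
\begin{equation}
\Xi_\omega(\rho)\leq\frac1{n\theta}\log\Vert\rho^{\otimes n}\Vert_{\omega^{\otimes n},\theta}.
\end{equation}
Apply Proposition~\ref{prop:compare} to $\rho^{\otimes n}$, and let $\theta\to0$, $\delta\to0$, and $n\to\infty$, in that order. This yields
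\begin{equation}
\Xi_\omega(\rho)\leq\Gamma^\infty(\rho)+D(\rho_A\otimes\rho_B\Vert\omega).
\end{equation}
For the choice
\begin{equation}
\omega=\big((1-\delta)\rho_A+\delta I/d_A\big)\otimes\big((1-\delta)\rho_B+\delta I/d_B\big),
\label{eq:omega}
\end{equation}
the last term is at most $-2\log(1-\delta)$, which tends to zero with $\delta$.
\end{proof}

\section{Semi-Definite Restrictions}
\label{sec:sdp}

We obtain a convex problem by deciding in advance which norm to use on each part of the circle. Choose a degree $N$, nodes $\zeta_j=e^{2\pi ij/J}$ for $0\leq j<J$, and labels $\ell_j\in\{1,2,3,4\}$. Let $\theta$ be the fraction of labels in $\{3,4\}$, and put
\begin{equation}
\chi\coloneqq d_{AB}\Vert\omega^{-1}\Vert_\infty,\qquad\eta\coloneqq2\pi\chi^2N/J.
\end{equation}
Call the choice \emph{admissible} if $\theta>0$ and $\eta<1$, and define
\begin{equation}
\mathsf s\coloneqq\min\Big\{\frac1J\sum_j\nu_{\ell_j}(P(\zeta_j)):\deg P\leq N,\ P(0)=\rho\Big\},\qquad
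\mathsf B\coloneqq\frac1\theta\log\frac{\mathsf s}{1-\eta}.
\label{eq:sdp}
\end{equation}
All four norms are semi-definite representable. Thus $\mathsf s$ is the value of a semi-definite program of size polynomial in $d_{AB}$, $N$, and $J$.

\begin{theorem}
\label{thm:sdp}
Let $\rho$ be a bipartite state.
\begin{enumerate}
\item[(a)] For fixed $\omega$, the infimum of $\mathsf B$ over admissible choices equals $\Xi_\omega(\rho)$.
\item[(b)] For $0<\delta\leq1/2$, there is an explicit admissible choice, with $\omega$ of the form~\eqref{eq:omega} and with $N,J$ polynomial in $d_{AB}$ and $1/\delta$, such that $\widetilde R_\leftrightarrow(\rho)\leq\mathsf B\leq\Gamma(\rho)+\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sdp}.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Isotropic States}

Let $\Phi$ be the standard maximally entangled state of two $d$-dimensional systems. Put
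\begin{equation}
\lambda\coloneqq1-p,\qquad\rho_p\coloneqq\lambda\Phi+pI/d^2,\qquad f\coloneqq\lambda+p/d^2,\qquad q\coloneqq1-f,\qquad\mu\coloneqq p+d\lambda.
\end{equation}

\begin{theorem}
\label{thm:iso}
Let $d\geq2$ and $0<p<1$.
\begin{enumerate}
\item[(a)] The earlier bound and its regularization are
\begin{equation}
\Gamma(\rho_p)=\Gamma^\infty(\rho_p)=
\begin{cases}
\log d-q\log(d+1),&f\geq1/d,\\
2\log d-h(q)-q\log(d^2-1),&f\leq1/d.
\end{cases}
\label{eq:gammaiso}
\end{equation}
\item[(b)] The strict inequality $\Xi<\Gamma^\infty$ holds at $\rho_p$ and at all states in a neighborhood of $\rho_p$.
\item[(c)] With $\varphi\coloneqq\arccos\big(1-\frac{(d-1)\lambda^2}{\mu f}\big)$,
\begin{equation}
\Xi(\rho_p)\leq\log\mu-\frac{(d-1)\lambda p}{\mu\ln2}\,\frac{\varphi}{\sin\varphi}.
\label{eq:closed}
\end{equation}
\item[(d)] For fixed $p$ and $d\to\infty$,
\begin{equation}
\Xi(\rho_p)\leq\lambda\log d-\big[h(\lambda/2)-\lambda\big]+O(d^{-2}\log d).
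\label{eq:larged}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:iso}.
\end{proof}

The expression in~\eqref{eq:gammaiso} is the mutual information minus the relative entropy of entanglement, in agreement with the bound on localisable information in~\cite{SHH}. It equals $\lambda\log d+o(1)$ for large $d$. The bracket in~\eqref{eq:larged} is positive by strict concavity of $h$, so it is a gain that does not vanish with the dimension. The bound~\eqref{eq:closed} is meant for small $d$; it need not improve on $\Gamma$ for large $d$.

To assess the remaining gap for qubits, we extend the two-round weak-measurement protocol of Wilde~\cite{W26} to arbitrarily many rounds.

\begin{proposition}[Achievable Rate]
\label{prop:lower}
Let $d=2$, $0<p<1$, and $w(u)\coloneqq u+\lambda^2u(1-u)$. Then
\begin{equation}
R_\leftrightarrow(\rho_p)\geq\frac{\lambda^2}{\ln2}\int_0^1(1-u)\frac{\operatorname{artanh}\sqrt{w(u)}}{\sqrt{w(u)}}\,du\geq1-\frac{2\mathsf G}{\ln2}\,p,
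\label{eq:lower}
\end{equation}
where $\mathsf G=0.9159\ldots$ is Catalan's constant.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Table~\ref{tab:iso} compares the bounds. For qubits, $\varphi\to\pi/3$ as $p\to0$, and so
\begin{equation}
1-2.65\,p\leq R_\leftrightarrow(\rho_p)\leq1-1.59\,p+O(p^2).
\end{equation}
In this regime, $\Gamma(\rho_p)=1-\frac34p\log3\approx1-1.19\,p$.

\begin{table}[ht]
\caption{Bounds for qubit isotropic states, in bits, rounded to three decimals}
\label{tab:iso}
\centering
\begin{tabular}{c|cccc}
$p$&One-way rate $1-h(p/2)$&Integral in~\eqref{eq:lower}&Upper bound~\eqref{eq:closed}&$\Gamma=\Gamma^\infty$\\\hline
0.10&0.714&0.774&0.845&0.881\\
0.25&0.456&0.515&0.629&0.703\\
0.50&0.189&0.219&0.321&0.406\\
0.75&0.046&0.054&0.097&0.120
\end{tabular}
\end{table}

\subsection{Werner States}

Let $\mathbb F$ be the swap operator. A Werner state is a state in the span of $I$ and $\mathbb F$, and the antisymmetric state is $\alpha_d\coloneqq(I-\mathbb F)/(d^2-d)$.

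\begin{theorem}
\label{thm:werner}
For $d\geq3$, $k\geq1$, and every Werner state $\rho$ of local dimension $d$,
\begin{equation}
\Xi(\rho^{\otimes k})\leq k\,\frac{4\log d+3}{d},\qquad\text{whereas}\qquad\Gamma^\infty(\alpha_d^{\otimes k})\geq k\Big(1-\frac3d\Big).
\end{equation}
In particular, for $k=\lceil\sqrt d\rceil$ and $d\to\infty$, we have $\Xi(\alpha_d^{\otimes k})\to0$ and $\Gamma^\infty(\alpha_d^{\otimes k})\to\infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:werner}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have given a single-letter strong converse bound on the LOCC-assisted distillable randomness that is never worse than $\Gamma^\infty$. It is strictly better for isotropic states with $0<p<1$, and better by an unbounded amount for suitable powers of antisymmetric states.

Two questions remain open. The first is the exact rate for isotropic states. Our proof uses the product form of the measurement effects, but not the order in which an LOCC protocol produces them, and closing the gap may require that information. The second is whether $\Xi$ itself can be approximated efficiently. Theorem~\ref{thm:sdp} gives no rate of convergence to $\Xi$, and its polynomial-size guarantee is relative to $\Gamma$.

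\appendices

\section{Proof of Proposition~\ref{prop:mult} (Multiplicativity)}
\label{app:mult}

Both $\nu_1$ and $\nu_3$ are submultiplicative under tensor products, the latter by (O1). Taking tensor powers of a strip family proves the inequality $\leq$.

For the reverse inequality, consider dual norms with respect to the pairing $\Tr[YX]$. The dual of $\nu_1$ is the operator norm, which is multiplicative. The dual of $\nu_3$ is
\begin{equation}
\nu_3^*(Y)=\max\{\re\Tr[YX]:X\lhd(S,S'),\ S,S'\preceq\omega\}.
\end{equation}
This program is strictly feasible at $X=0$, $S=S'=\omega/4$, and $V=V'=\omega/2$. Attach the multiplier $\frac12\left(\begin{smallmatrix}W&C\\C^\dag&W'\end{smallmatrix}\right)\geq0$ to the block constraint, $\frac12P_\pm\geq0$ to $T_B(V\pm S)\geq0$, and $\frac12Q_\pm\geq0$ to $\omega\pm V\geq0$, and likewise for the primed variables. The Lagrangian is bounded exactly when
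\begin{equation}
C=-Y^\dag,\qquad W=T_B(P_--P_+),\qquad T_B(P_++P_-)=Q_--Q_+,
\end{equation}
and the primed equations hold. Positive semi-definite solutions $P_\pm,Q_\pm$ of the last two equations with $Q_++Q_-=Z$ exist exactly when $W\preceq Z$. Strong duality therefore gives
\begin{equation}
\nu_3^*(Y)=\inf\big\{\tfrac12\Tr[(Z+Z')\omega]:Y^\dag\lhd(W,W'),\ W\preceq Z,\ W'\preceq Z'\big\}.
\end{equation}
Rescaling $(W,Z)$ and $(W',Z')$ by reciprocal factors lets us replace the objective by $(\Tr[Z\omega]\Tr[Z'\omega])^{1/2}$. Tensor products of feasible points are feasible, so $\nu_3^*$ is submultiplicative.

In finite dimensions, the dual of the complex interpolation norm of two norms equals the interpolation norm of their duals~\cite[Cor.~4.5.2]{BL}. Taking tensor powers of strip families again, we see that the dual of $\Vert\cdot\Vert_{\omega,\theta}$ is submultiplicative on tensor powers. Choose $Y$ of dual norm one with $\Tr[YX]=\Vert X\Vert_{\omega,\theta}$. Then $Y^{\otimes n}$ has dual norm at most one, and pairing it with $X^{\otimes n}$ proves the inequality $\geq$.

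\section{Proof of Proposition~\ref{prop:compare} (Comparison with $\Gamma$)}
\label{app:compare}

We first find a product state $\kappa$ and an operator $\sigma\preceq\kappa$ such that
\begin{equation}
D(\rho\Vert\sigma)\leq\Gamma(\rho)+5\delta,\qquad\frac{\delta^2}{2d_{AB}^2}I\leq\sigma,\kappa\leq I.
\label{eq:smooth}
\end{equation}
Take a feasible pair $\sigma_0\preceq\kappa_0$ with $D(\rho\Vert\sigma_0)\leq\Gamma(\rho)+\delta$. Since $\Gamma(\rho)\leq\log d_{AB}$, data processing gives $\Tr\sigma_0\geq1/(2d_{AB})$, while (O3) gives $\Tr\sigma_0\leq1$. Apply to both operators the product of the two local channels that depolarize with probability $\delta$. The results satisfy $\sigma\preceq\kappa$ by (O2). They also satisfy $\sigma\geq(1-\delta)^2\sigma_0$, $\sigma\geq\delta^2\Tr[\sigma_0]I/d_{AB}$, and $\kappa\geq\delta^2I/d_{AB}$. This proves~\eqref{eq:smooth}.

We now modify the usual interpolation family for the sandwiched R\'enyi divergence~\cite{Bei} by a local factor. Put $s\coloneqq\theta/(1-\theta)$ and
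\begin{equation}
E(z)\coloneqq\omega^{z/2}\kappa^{-z/2},\qquad G(z)\coloneqq E(z)\sigma^{z/2},\qquad
M\coloneqq G(\theta)^{-1}\rho\,(G(\theta)^{-1})^\dag,\qquad c\coloneqq\Vert M\Vert_{1+s}.
\end{equation}
With powers of $M$ taken on its support, define the strip family
\begin{equation}
X(z)\coloneqq c\,G(z)\,(M/c)^{(1+s)(1-z)}\,G(\bar z)^\dag.
\end{equation}
Then $X(\theta)=\rho$. On $\re z=0$, the outer factors are unitary, so $\nu_1(X(z))=c$. On $\re z=1$, the middle factor is a contraction. Since $E(z)$ is a product operator, (O2) gives, on that line,
\begin{equation}
G(z)G(z)^\dag=E(z)\sigma E(z)^\dag\preceq E(z)\kappa E(z)^\dag=\omega.
\end{equation}
The same holds at $\bar z$, so $\nu_3(X(z))\leq c$. Hence $\Vert\rho\Vert_{\omega,\theta}\leq c$.

It remains to estimate $c$. All implied constants below are absolute. The natural logarithms of $\sigma$, $\kappa$, and $\omega$ have norm at most $\Delta$, so
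\begin{equation}
G(\theta)^{-1}=I+\tfrac\theta2(\ln\kappa-\ln\sigma-\ln\omega)+O(\theta^2\Delta^2)
\end{equation}
in operator norm. With $\widehat M\coloneqq M/\Tr M$, it follows that $\Vert\widehat M-\rho\Vert_1=O(\theta\Delta)$ and
\begin{equation}
\tfrac1\theta\log\Tr M\leq\Tr[\rho(\log\kappa-\log\sigma-\log\omega)]+O(\theta\Delta^2).
\label{eq:trM}
\end{equation}
The eigenvalues $a_i$ of $\widehat M$ satisfy $\sum_ia_i\ln^2a_i=O(1+\ln^2d_{AB})=O(\Delta^2)$. Using $e^{-x}\leq1-x+x^2/2$ for $x\geq0$, and then Fannes' inequality, we find
\begin{equation}
\tfrac1\theta\log\Vert\widehat M\Vert_{1+s}=\tfrac1s\log\sum_ia_i^{1+s}
\leq-H(\widehat M)+O(\theta\Delta^2)\leq-H(\rho)+O(\Delta^2\sqrt\theta).
\label{eq:renyi}
\end{equation}
Because $\kappa$ and $\omega$ are product states,
\begin{equation}
\Tr[\rho(\log\kappa-\log\omega)]=D(\rho_A\otimes\rho_B\Vert\omega)-D(\rho_A\otimes\rho_B\Vert\kappa)\leq D(\rho_A\otimes\rho_B\Vert\omega).
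\end{equation}
Adding~\eqref{eq:trM} and~\eqref{eq:renyi} and using~\eqref{eq:smooth} completes the proof.

\section{Proof of Proposition~\ref{prop:barrier} (Lower Bound on $\Gamma$)}
\label{app:barrier}

By~\eqref{eq:smooth}, it suffices to bound $D(\rho\Vert\sigma)$ for positive definite $\sigma\preceq\kappa$, with $\kappa$ a positive definite product state. By mixing $W$ with a vanishing amount of $I/d_{AB}$, we may also assume $W>0$. Lieb's triple-matrix inequality, in the form given in~\cite{SBT}, states that
\begin{equation}
\Tr e^{\ln W-\ln\kappa+\ln\sigma}\leq\int_{\mathbb R}\beta_0(t)\Tr\big[W\kappa^{-(1+it)/2}\sigma\kappa^{-(1-it)/2}\big]\,dt
\end{equation}
for a probability density $\beta_0$. By (O2), $\kappa^{-(1+it)/2}\sigma\kappa^{-(1-it)/2}\preceq I$, so the right side is at most one by (O3). Hence $D(\rho\Vert e^{\ln W-\ln\kappa+\ln\sigma})\geq0$. This gives
\begin{equation}
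D(\rho\Vert\sigma)\geq\Tr[\rho\log W]-\Tr[\rho\log\kappa]\geq\Tr[\rho\log W]+H(\rho_A)+H(\rho_B),
\end{equation}
and the last expression equals $I(A;B)_\rho-D(\rho\Vert W)$.

\section{Proof of Theorem~\ref{thm:sdp}}
\label{app:sdp}

Since $T_B$ preserves the Hilbert--Schmidt norm, \eqref{eq:normbounds} implies $\chi^{-1}\Vert X\Vert_1\leq\nu_\ell(X)\leq\chi\Vert X\Vert_1$ for every $\ell$. Extend the labels to the circle by setting $\ell(\zeta)=\ell_j$ on the arc from $\zeta_j$ to $\zeta_{j+1}$, and let $\mathcal I(P)\coloneqq\langle\nu_{\ell(\zeta)}(P(\zeta))\rangle$.

\emph{Discretization.} If $\deg P\leq N$, then $\zeta P'(\zeta)/N$ is the convolution of $P$ with $\zeta^N\sum_{|k|\leq N}(1-|k|/N)\zeta^k$. The modulus of this kernel is a Fej\'er kernel and has mean one. This gives Bernstein's inequality $\langle\Vert P'\Vert_1\rangle\leq N\langle\Vert P\Vert_1\rangle$. Bounding the variation on each arc, we obtain
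\begin{equation}
\Big|\mathcal I(P)-\frac1J\sum_j\nu_{\ell_j}(P(\zeta_j))\Big|\leq\frac{2\pi\chi}J\langle\Vert P'\Vert_1\rangle\leq\eta\,\mathcal I(P).
\label{eq:riemann}
\end{equation}
For an optimal $P$ in~\eqref{eq:sdp}, Jensen's inequality now gives $U_R(\rho)\leq\log\mathcal I(P)-\theta R\leq\theta(\mathsf B-R)$. Hence $\Xi_\omega(\rho)\leq\mathsf B$.

\emph{Truncation.} Suppose that the label changes at most $J_0$ times around the circle. Let $X$ be bounded and holomorphic in the disc, with $X(0)=\rho$ and $\nu_{\ell(\zeta)}(X(\zeta))\leq c$ almost everywhere on the circle. All four norms of $X(\zeta)$ are then at most $\chi^2c$. Let $P$ be the Fej\'er mean of $X$ of degree $N$, so that $P(0)=\rho$.

A rotation by an angle $t$ changes the label on a set of measure $O(J_0|t|)$, and the mean of $|t|$ under the Fej\'er kernel is $O(N^{-1/2})$. Convexity of the norms and~\eqref{eq:riemann} therefore give
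\begin{equation}
\mathsf B\leq\frac1\theta\Big[\log c+O\Big(\frac{J_0\chi^2}{\sqrt N}\Big)+\log\frac{1+\eta}{1-\eta}\Big].
\label{eq:fejer}
\end{equation}

\emph{Part (a).} Let $R>\Xi_\omega(\rho)$, and take a polynomial $P$ with $P(0)=\rho$ and $\langle\log\phi_R(P)\rangle<0$. After a slight dilation of its argument, $P$ has no zeros on the circle and the mean is still negative. Approximate the continuous function $\log\phi_R(P)-\langle\log\phi_R(P)\rangle$ uniformly by $\re Q$, where $Q$ is a scalar polynomial with $Q(0)=0$. For a sufficiently good approximation, $Y\coloneqq2^{-Q}P$ satisfies $\phi_R(Y)<1$ on the whole circle.

By uniform continuity, we can label finitely many equal arcs so that $\nu_\ell(Y)<1$ on arcs with $\ell\leq2$ and $\nu_\ell(Y)<2^R$ on the others. Here $\theta>0$, since otherwise $|\Tr Y|<1$ on the circle, contradicting $\Tr Y(0)=1$. Multiply $Y$ by the outer function with modulus $2^{\theta R}$ on the first kind of arc and $2^{(\theta-1)R}$ on the second. That function equals one at the origin, so~\eqref{eq:fejer} applies with $c=2^{\theta R}$. Taking $N$ large and then subdividing the arcs gives $\inf\mathsf B\leq R$.

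\emph{Part (b).} Use~\eqref{eq:omega}, so that $\chi\leq d_{AB}^2/\delta^2$ and $\Delta=\ln(2d_{AB}^2/\delta^2)$. Choose
\begin{equation}
\theta^{-1}=\lceil\Delta^4/\delta^2\rceil,\qquad N=\lceil\chi^4/(\theta\delta)^2\rceil,\qquad J=\theta^{-1}\lceil2\pi\chi^2N/\delta\rceil.
\end{equation}
Then $\eta\leq\theta\delta$. Give the first $\theta J$ nodes the label $3$ and the others the label $1$. A conformal map from the disc to the strip with $0\mapsto\theta$ sends an arc of measure $\theta$ to $\re z=1$, and we may rotate it to match the labels. Thus~\eqref{eq:fejer} applies with $J_0=2$ and any $c>\Vert\rho\Vert_{\omega,\theta}$. Proposition~\ref{prop:compare} gives $\mathsf B\leq\Gamma(\rho)+O(\delta)$ with an absolute constant, and it remains to rescale $\delta$.

\section{Proof of Theorem~\ref{thm:iso}}
\label{app:iso}

Parts (b)--(d) rest on the following elementary observation.

\begin{lemma}
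\label{lem:corner}
Let $v$ be subharmonic near $z_0$, and let $\Omega$ be a domain with smooth boundary near $z_0\in\partial\Omega$ and inward normal $\mathbf n$ at $z_0$. Let $\psi,g$ be continuously differentiable near $z_0$, with $v(z_0)=\psi(z_0)=g(z_0)$. If $v\leq\psi$ near $z_0$ and $v\leq g$ on $\Omega$, then $\partial_{\mathbf n}g(z_0)\geq\partial_{\mathbf n}\psi(z_0)$.
\end{lemma}

\begin{proof}
Average $v$ over a circle of radius $\epsilon$ about $z_0$, using $v\leq g$ inside $\Omega$ and $v\leq\psi$ outside. The sub-mean inequality gives $0\leq\frac\epsilon\pi(\partial_{\mathbf n}g-\partial_{\mathbf n}\psi)(z_0)+o(\epsilon)$.
\end{proof}

Throughout this appendix, $\omega=I/d^2$. We use $T_B(\Phi)=\mathbb F/d$ and the consequence $\nu_4(X)\leq d^2\Vert T_B(X)\Vert_\infty$ of~\eqref{eq:normbounds}.

\subsection{The Value of $\Gamma$}

Let $X(z)\coloneqq\Phi+z(I-\Phi)/(d^2-1)$ and $z_0\coloneqq q/f$, so that $\rho_p=fX(z_0)$. We have
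\begin{equation}
\nu_1(X(z))=1+|z|,\qquad d^2\Vert T_B(X(z))\Vert_\infty=d\max\Big\{\Big|1+\frac z{d+1}\Big|,\Big|1-\frac z{d-1}\Big|\Big\}.
\label{eq:isonorms}
\end{equation}
Put $z_1\coloneqq\min\{(d+1)z_0,d^2-1\}$, which exceeds $z_0$, and $t\coloneqq d(1+z_1/(d+1))$. The first entry of the maximum dominates at $z_1$, so $X(z_1)\preceq t\omega$ by (O4). Therefore
\begin{equation}
\Gamma(\rho_p)\leq D(\rho_p\Vert X(z_1)/t)=\log t-h(q)-q\log z_1,
\label{eq:gammaup}
\end{equation}
which is the expression in~\eqref{eq:gammaiso}. For the matching lower bound on $\Gamma^\infty$, apply Proposition~\ref{prop:barrier} to $\rho_p^{\otimes n}$ and $W^{\otimes n}$. Take $W=\rho_p$ if $f\leq1/d$, and $W=X(d-1)/d$ otherwise. Both choices are positive definite PPT states.

\subsection{Strict Improvement}

Set $R=\Gamma(\rho_p)$ and suppose, for a contradiction, that $U_R(\rho_p)=0$. Define
\begin{equation}
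v(z)\coloneqq U_R(X(z)),\qquad\psi(z)\coloneqq\log(1+|z|),\qquad g(z)\coloneqq h(q)+q\log|z|.
\end{equation}
Then $v\leq\psi$, with equality at $z_0$. On $|z|=z_0$, the functions $g$ and $\psi$ agree, as do their radial derivatives. On $|z|=z_1$, we have $X(z)\lhd(X(z_1),X(z_1))$, so $\nu_3(X(z))\leq t$. Since~\eqref{eq:gammaup} is an equality, $v\leq\log t-R=g$ there. Thus $v\leq g$ on the annulus $z_0<|z|<z_1$.

We claim that $v<g$ somewhere in this annulus. If $f>1/d$, then $z_1<d^2-1$, and the first entry of the maximum in~\eqref{eq:isonorms} dominates strictly near $z_1$. Hence $\nu_4(X(z_1e^{i\vartheta}))<t$ for small $\vartheta\neq0$, and the claim follows by moving slightly inward.

If $f\leq1/d$, then $z_1=d^2-1$ and $t=d^2$. At $z=z_1e^{i\vartheta}\cos\vartheta$, both entries of the maximum equal $(1+(d^2-1)\cos^2\vartheta)^{1/2}$. The bound $v\leq\log\nu_4(X)-R$ gives
\begin{equation}
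v(z)-g(z)\leq\tfrac12\log\big(1-(1-d^{-2})\sin^2\vartheta\big)-\tfrac q2\log(1-\sin^2\vartheta).
\end{equation}
This is negative for small $\vartheta\neq0$, because $q<1-d^{-2}$. The claim follows in this case too.

By the strong maximum principle, $v<g$ throughout the open annulus. By upper semicontinuity, $v-g$ has a negative maximum on an intermediate circle. Between that circle and $|z|=z_0$, we thus have $v\leq g-\epsilon\log(|z|/z_0)$ for some $\epsilon>0$. This contradicts Lemma~\ref{lem:corner} at $z_0$.

Hence $U_R(\rho_p)<0$, and by continuity in $R$, also $U_{R'}(\rho_p)<0$ for some $R'<R$. Upper semicontinuity gives $\Xi(\rho)\leq R'$ for all states near $\rho_p$. Meanwhile, $\Gamma^\infty(\rho)\geq I(A;B)_\rho-D(\rho\Vert W)$, whose right side is continuous and equals $R$ at $\rho_p$. This proves (b).

\subsection{The Closed-Form Bound}

Set $R=\Xi_\omega(\rho_p)$, so that $U_R(\rho_p)=0$. Define
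\begin{equation}
Y(\zeta)\coloneqq(1-\zeta)\lambda\Phi+(1+\zeta)pI/d^2,\qquad s\coloneqq\frac{p-d\lambda}\mu\in(-1,1),\qquad b\coloneqq\frac{(d-1)\lambda p}\mu.
\end{equation}
The function $v(\zeta)\coloneqq U_R(Y(\zeta))-\log|1+s\zeta|$ is subharmonic near the closed unit disc, and $v(0)=0$. The eigenvalues of $d^2T_B(Y(\zeta))$ are $\mu(1+s\zeta)$ and $\mu(s+\zeta)$. Since $|s+\zeta|\leq|1+s\zeta|$ on the closed disc, $v\leq\log\mu-R$ there.

Next, $\Vert Y(\zeta)\Vert_1=|f(1+\zeta)-2\lambda\zeta|+q|1+\zeta|$. Cauchy--Schwarz and the identity $d^2f-\mu^2=(d-1)^2\lambda p$ give
\begin{equation}
\Vert Y(\zeta)\Vert_1^2\leq f^{-1}|f(1+\zeta)-2\lambda\zeta|^2+q|1+\zeta|^2
=|1+s\zeta|^2+4b\big(\re\zeta+|\zeta|^2\cos\varphi\big).
\end{equation}
Thus $v\leq0$ on the circle $\re\zeta+|\zeta|^2\cos\varphi=0$. Note that $0<\varphi<\pi/2$, because $(d-1)\lambda<\mu$ and $\lambda<f$.

Let $\Omega\coloneqq\{|\zeta|<1:\re\zeta+|\zeta|^2\cos\varphi>0\}$. This domain is bounded by two circular arcs that meet at $-e^{\pm i\varphi}$. The bounded harmonic function
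\begin{equation}
g(\zeta)\coloneqq\frac{\log\mu-R}{\varphi}\arg\frac{1+\zeta e^{i\varphi}}{1+\zeta e^{-i\varphi}}
\end{equation}
equals $\log\mu-R$ on the arc through $1$ and vanishes on the arc through $0$. Hence $v\leq g$ on $\Omega$. Apply Lemma~\ref{lem:corner} at $0$, where $\mathbf n=1$, with $\psi(\zeta)=\log\Vert Y(\zeta)\Vert_1-\log|1+s\zeta|$. It gives
\begin{equation}
(\log\mu-R)\frac{2\sin\varphi}\varphi\geq\frac{1-2\lambda-s}{\ln2}=\frac{2b}{\ln2},
\end{equation}
which proves~\eqref{eq:closed}.

\subsection{Large Dimension}

Again set $R=\Xi_\omega(\rho_p)$. Implied constants here may depend on $p$. Put $r\coloneqq\lambda/(2-\lambda)$ and
\begin{equation}
x(\zeta)\coloneqq\frac{\sqrt r}{1-r}(\zeta-\zeta^{-1}),\qquad
v(\zeta)\coloneqq U_R\Big(\frac I{d^2}+\frac{x(\zeta)}d\Phi\Big),\qquad
\psi(\zeta)\coloneqq\log\Big(1+\frac{|x(\zeta)|}d\Big).
\end{equation}
The trace-norm bound gives $v\leq\psi$. Define $\zeta_0>1$ by $\zeta_0-\zeta_0^{-1}=2d\sqrt r$. Then $x(\zeta_0)=d\lambda/p$, so $v(\zeta_0)=\psi(\zeta_0)=-\log p$.

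On $|\zeta|=1$, the number $x$ is imaginary, and the bound involving $\nu_4$ gives
\begin{equation}
v(\zeta)\leq\log|1+x(\zeta)|-R=\log\frac{|1-r\zeta^{-2}|}{1-r}-R.
\label{eq:inner}
\end{equation}
For $\zeta=\zeta_0e^{i\vartheta}$, we have $|x(\zeta)/x(\zeta_0)|^2=1+\sin^2\vartheta/(d^2r)$. With $\epsilon\coloneqq1/(4d^2r\ln2)$, it follows that
\begin{equation}
\psi(\zeta)-\psi(\zeta_0)\leq\log|x(\zeta)/x(\zeta_0)|\leq2\epsilon\sin^2\vartheta.
\label{eq:outer}
\end{equation}
On the annulus $1<|\zeta|<\zeta_0$, consider the harmonic function
\begin{equation}
g(\zeta)\coloneqq\log\frac{|1-r\zeta^{-2}|}{1-r}+\epsilon\Big(1-\re\frac{\zeta^2}{\zeta_0^2}\Big)+m\log|\zeta|-R,
\end{equation}
where $m\in\mathbb R$ is fixed by $g(\zeta_0)=-\log p$. By~\eqref{eq:inner}, $v\leq g$ on the inner circle. On the outer circle, the first term of $g$ is smallest at $\zeta_0$ and the second equals $2\epsilon\sin^2\vartheta$, so $v\leq g$ by~\eqref{eq:outer}. Hence $v\leq g$ on the annulus.

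Lemma~\ref{lem:corner} at $\zeta_0$, where $\mathbf n=-1$, gives $g'(\zeta_0)\leq\psi'(\zeta_0)$ for derivatives along the real axis. Since $\zeta_0g'(\zeta_0)\ln2=m+O(d^{-2})$ and $\zeta_0\psi'(\zeta_0)\ln2=\lambda+O(d^{-2})$, we get $m\leq\lambda+O(d^{-2})$. Solving $g(\zeta_0)=-\log p$ for $R$ yields
\begin{equation}
R\leq\log\frac p{1-r}+\lambda\log(2d\sqrt r)+O(d^{-2}\log d).
\end{equation}
Finally, $p/(1-r)=1-\lambda/2$, so the first two terms sum to $\lambda\log(2d)-h(\lambda/2)$. This proves (d).

\section{Proof of Proposition~\ref{prop:lower} (Achievable Rate)}
\label{app:lower}

Consider a finite sequence of local measurements on one copy, with outcomes $T_1,T_2,\ldots$, each chosen with knowledge of the earlier outcomes. Let $Q_i$ be the system of the party who does not measure in round $i$. Then the net rate
\begin{equation}
\sum_iI(T_i;Q_i|T_{<i})
\label{eq:holevosum}
\end{equation}
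is achievable. To see this, perform each round on $n$ copies. By classical compression with quantum side information~\cite{DW03}, the string $T_i^n$ can be conveyed with vanishing error at any rate above $H(T_i|Q_iT_{<i})$. By the gentle measurement lemma, decoding causes a vanishing disturbance of the joint state. At the end, both parties hold the full string of outcomes, whose distribution is asymptotically i.i.d. They extract uniform bits from it at any rate below $H(T_1T_2\cdots)$, and subtracting the communication gives~\eqref{eq:holevosum}.

Let $\mathsf X,\mathsf Z$ be Pauli matrices. Our conditional states have the form $G\rho_pG$, with $G=\sqrt{I+r\mathsf Z}\otimes\sqrt{I+s\mathsf X}$ and $r=s=0$ initially. These operators have trace one. For $|r|<r'\leq1$, Alice can change $r$ to $\pm r'$ by using the Kraus operators
\begin{equation}
\Big[\tfrac12\big(1\pm r/r'\big)(I\pm r'\mathsf Z)(I+r\mathsf Z)^{-1}\Big]^{1/2},
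\end{equation}
whose squares sum to $I$. Bob's Bloch vector is $(s,0,\lambda r\sqrt{1-s^2})$. With $\xi(w)\coloneqq1-h((1+\sqrt w)/2)$, this step contributes
\begin{equation}
\xi\big(s^2+\lambda^2r'^2(1-s^2)\big)-\xi\big(s^2+\lambda^2r^2(1-s^2)\big)
\end{equation}
to~\eqref{eq:holevosum}. The same formula holds for Bob's steps, with $r$ and $s$ exchanged.

Let the parties alternately raise $r^2$ and $s^2$ through the values $u_j=j/k$. The derivative $\xi'(w)=\operatorname{artanh}\sqrt w/(2\sqrt w\ln2)$ has non-negative Taylor coefficients. Each of the two steps from $u_{j-1}$ to $u_j$ thus contributes at least $\lambda^2(1-u_j)\xi'(w(u_{j-1}))/k$. Letting $k\to\infty$ and using Fatou's lemma, we obtain the achievable rate
\begin{equation}
L(\lambda)\coloneqq2\lambda^2\int_0^1(1-u)\xi'(w(u))\,du,
\end{equation}
which is the middle expression in~\eqref{eq:lower}.

The function $L$ is convex, being a power series with non-negative coefficients. At $\lambda=1$, we have $dw=2(1-u)\,du$, so $L(1)=1$. Integration by parts and the substitution $1-u=\cos\vartheta$ give
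\begin{equation}
L'(1)=4\int_0^1\big[(1-u)\xi'(w)+u(1-u)^2\xi''(w)\big]du=2\int_0^1\xi'(w)\,du
=\frac1{\ln2}\int_0^{\pi/2}\operatorname{artanh}(\sin\vartheta)\,d\vartheta=\frac{2\mathsf G}{\ln2}.
\end{equation}
The tangent line at $\lambda=1$ gives the second inequality in~\eqref{eq:lower}.

\section{Proof of Theorem~\ref{thm:werner}}
\label{app:werner}

Let $\omega$ be maximally mixed, and put $Y\coloneqq T_B(\rho^{\otimes k})$, $s\coloneqq1/\ln d\leq1$, $\theta\coloneqq s/(1+s)$, and $c\coloneqq d^{2k\theta}\Vert Y\Vert_{1+s}$. Define a strip family by
\begin{equation}
T_B(X(z))\coloneqq c\,d^{-2kz}\operatorname{sgn}(Y)\big(|Y|/\Vert Y\Vert_{1+s}\big)^{(1+s)(1-z)}.
\end{equation}
Then $X(\theta)=\rho^{\otimes k}$, $\nu_2(X(it))=c$, and $\nu_4(X(1+it))\leq c$. Proposition~\ref{prop:strip} gives
\begin{equation}
\Xi(\rho^{\otimes k})\leq\frac ks\log\big(d^{2s}\Tr|T_B(\rho)|^{1+s}\big).
\end{equation}
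For a Werner state, $T_B(\rho)=a\Phi+(1-a)(I-\Phi)/(d^2-1)$, where $a=\Tr[\mathbb F\rho]/d$ satisfies $|a|\leq1/d$. Therefore
\begin{equation}
d^{2s}\Tr|T_B(\rho)|^{1+s}\leq d^{s-1}+\Big(1+\frac1d\Big)\Big(1+\frac1{d-1}\Big)^s\leq1+\frac{e+1+2s}d.
\end{equation}
It follows that $\Xi(\rho^{\otimes k})\leq k[(e+1)\log d+2/\ln2]/d$, which implies the stated upper bound.

For the lower bound, we use a PPT state of the kind considered in~\cite{APE}. The operator
\begin{equation}
Z\coloneqq T_B\big(|T_B(\alpha_d)|\big)=\frac{I+(1-2/d)\mathbb F}{d^2-d}
\end{equation}
is positive and has trace $1+2/d$. Hence
\begin{equation}
W_n\coloneqq\frac{\alpha_d^{\otimes n}+Z^{\otimes n}}{1+(1+2/d)^n}
\end{equation}
is a PPT state, and $D(\alpha_d^{\otimes n}\Vert W_n)\leq1+n\log(1+2/d)$. The mutual information of $\alpha_d$ is $\log\frac{2d}{d-1}\geq1$. Proposition~\ref{prop:barrier} therefore gives $\Gamma^\infty(\alpha_d)\geq1-\log(1+2/d)\geq1-3/d$. Since $\Gamma^\infty(\alpha_d^{\otimes k})=k\,\Gamma^\infty(\alpha_d)$, the proof is complete.

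\end{document}
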